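# A Short Proof of the Per-Starting-Point Plausibility Bound for Score-Based Diffusion Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Nguyen and Lauw [2026] bound the $W_1$ distance between the data law and the output of a diffusion sampler launched from one fixed point. The hardest part of their proof controls a Bayesian posterior through a Taylor expansion of a ratio and a chain of moment estimates. We give a proof that avoids this expansion. Once the log-likelihood is centered under the data law, the normalizing constant is at least one and can be discarded. The conditioning cost then follows from one pointwise inequality, and the posterior second moment from one use of Jensen's inequality. We recover the whole theorem, including its explicit constants, with a smaller remainder and no step-size restriction. A maximal coupling also gives their diversity bound in a few lines.

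## 1 Introduction

A score-based diffusion model generates samples by simulating the time reversal of a noising process [Anderson, 1982]. Standard guarantees average over a random initial state [Chen et al., 2023, Benton et al., 2024]. The main theorem of Nguyen and Lauw [2026], henceforth NL, holds for an individual initial state. It splits the error into a conditioning cost, an early-stopping cost and a generation cost.

**The normalization obstacle.** Fixing the start replaces the data law by a posterior, whose relative density is a likelihood divided by its mean. Two questions about this posterior account for much of NL's argument:

1. **Displacement.** How far is it from the data law, with the exact first-order coefficient?
2. **Size.** How large is its second moment?

For the first, NL expand the numerator and the denominator and track how the remainders interact. For the second, they estimate the posterior covariance and mean separately.

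**What centering does.** A log-likelihood is defined only up to an additive constant. Choose the version $F$ with mean zero under the data law $q$. Then $\mathbb E_q e^F\ge1$. Both questions ask for an upper bound on a quantity with $\mathbb E_qe^F$ in the denominator, so nothing more about the denominator is needed.

### 1.1 Contributions

- **The conditioning cost from one inequality** (Lemma 1). A pointwise bound on $e^F-1$ replaces NL's estimates (a)–(f), their moment estimates (28)–(33) and their four nested constants. The remainder is of second order.
- **The posterior moment from Jensen's inequality** (Lemma 2). The constant is $11$. NL's proof uses an additional bound on the terminal signal-to-noise ratio, which we do not need.
- **The full theorem** (Theorem 1). We estimate the generation error path by path, which removes NL's regularization and limiting argument. Their step-size cap and their condition $L\ge1$ are never used.

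**Scope.** We work in NL's setting, including time-dependent drift and localized score error, and assume none of their lemmas. The tools are Kantorovich duality, elementary inequalities, and textbook facts about SDEs and couplings.

## 2 Related Work

**The original argument.** NL's proof is the only earlier one we know. We keep their three-term decomposition, their use of duality with the Poincaré inequality, and their linear–quadratic split of the likelihood. We also keep their two couplings, their splitting of the drift error and their bound on the score at the origin. Jensen's bound on the normalizer and the sign of the quadratic term both appear in NL as aids to the expansion. Here they replace it.

**Posterior stability.** Sprungk [2020] and Garbuno-Iñigo et al. [2023] bound the effect of perturbing a likelihood, with a separate term for the change of normalizer. The link between Poincaré and transport–variance inequalities is studied by Jourdain [2012] and Liu [2019]. The Jensen step in Lemma 2 is a form of the entropy inequality of Donsker and Varadhan [1975]. Combining that inequality with a square-exponential moment is standard; see Bolley and Villani [2005].

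**Couplings.** The estimate in Lemma 4 is the classical perturbation bound for ODEs with a one-sided Lipschitz field [Hairer et al., 1993]. Related Wasserstein analyses of diffusion samplers include Kwon et al. [2022], Gao et al. [2023] and Beyler and Bach [2025]. The sharp inequality in Theorem 2 is due to Nishiyama [2022], who proves it by constrained optimization.

## 3 Setting and Preliminaries

**Forward and reverse SDEs.** Let $q$ be a law on $\mathbb R^d$ with mean $\mu_q$ and covariance $\Sigma_q$. Take $\rho\ge0$ and $g>0$ with $\rho$ and $g^2$ integrable on $[0,T]$, and let
$$d\bar X_t=-\rho(t)\bar X_t\,dt+g(t)\,dB_t,\qquad \bar X_0\sim q .$$
Given $\bar X_0=y$, the law of $\bar X_t$ is $\mathcal N(\mathfrak m_ty,\mathfrak s_t^2I)$, where
$$\mathfrak m_t=e^{-\int_0^t\rho},\qquad \mathfrak s_t^2=\int_0^t(\mathfrak m_t/\mathfrak m_s)^2g(s)^2\,ds .$$
Write $q_t$ for the density of $\bar X_t$, and put $\eta_t=\mathfrak m_t/\mathfrak s_t^2$.

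Fix $t_{\min}\in(0,T)$ and set $T_{\rm stop}=T-t_{\min}$, $h=T_{\rm stop}/N$ and $\rho_k=\rho(T-kh)$. On $[t_{\min},T]$ the diffusion coefficient is a constant $g$ (Assumption 8). The exact reverse process and the interpolated Euler–Maruyama sampler both start at a fixed point $x$:
$$
\begin{aligned}
dX_t&=f_t(X_t)\,dt+g\,dB_t,& f_t(z)&=\rho(T-t)z+g^2\nabla\ln q_{T-t}(z),\\
dY_t&=\hat f_t\,dt+g\,dB_t,& \hat f_t&=\rho_kY_{kh}+g^2s_\theta(Y_{kh},T-kh).
\end{aligned}\tag{1}
$$
Here $s_\theta$ is the learned score, and $k=\lfloor t/h\rfloor$ always denotes the current step.

**Key distributions.** Let $q^x$ be the posterior of $\bar X_0$ given $\bar X_T=x$, defined by Bayes' formula. Let $q^x_{t_{\min}}$ and $\mathcal H^x$ be the laws of $X_{T_{\rm stop}}$ and $Y_{T_{\rm stop}}$. With $\mathfrak s^2_{t_{\min},T}=\mathfrak s_T^2-(\mathfrak m_T/\mathfrak m_{t_{\min}})^2\mathfrak s_{t_{\min}}^2$, the bridge coefficients are
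$$
\mathfrak a=\frac{\mathfrak m_{t_{\min}}\mathfrak s^2_{t_{\min},T}}{\mathfrak s_T^2},\qquad
\mathfrak b=\frac{\mathfrak m_T\,\mathfrak s^2_{t_{\min}}}{\mathfrak m_{t_{\min}}\mathfrak s_T^2},\qquad
\mathfrak g^2=\frac{\mathfrak s^2_{t_{\min}}\mathfrak s^2_{t_{\min},T}}{\mathfrak s_T^2}.
$$

**True-score contraction.** The contraction rate and its damping integral are
$$
\mu_{\rm eff}(t)=-\sup_{z\ne z'}\frac{\langle z-z',f_t(z)-f_t(z')\rangle}{\|z-z'\|^2},\qquad
D_\mu=\int_0^{T_{\rm stop}}e^{-2\int_s^{T_{\rm stop}}\mu_{\rm eff}}\,ds. \tag{2}
$$

**Assumptions.** The numbering is NL's, and times range over $[t_{\min},T]$.

| # | Condition | Used in |
|---|---|---|
| 1 | $\nabla\ln q_\tau$ is $L$-Lipschitz | Lemmas 3, 4 |
| 2 | $\Vert\nabla\ln q_\tau(z)-\nabla\ln q_{\tau'}(z)\Vert\le L_t(1+\Vert z\Vert)\lvert\tau-\tau'\rvert$ for a constant $L_t$ | Lemmas 3, 4 |
| 3 | $\mathbb E_q\exp(\Vert y\Vert^2/(2K_q^2))\le2$ | Lemmas 1, 2; Section D |
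| 4 | $\Vert s_\theta(z,\tau)-\nabla\ln q_\tau(z)\Vert\le\varepsilon_{\rm score}(\tau)$ for $\Vert z\Vert\le R$ | Lemma 4; Section D |
| 5 | $s_\theta(\cdot,\tau)$ is $L_s$-Lipschitz | Lemmas 4, 5 |
| 6 | An upper bound on $h$ | Not used |
| 7 | $\mathrm{Var}_q\varphi\le C_P\,\mathbb E_q\Vert\nabla\varphi\Vert^2$ for smooth $\varphi$ | Lemma 1 |
| 8 | $\rho\in C^1$, $0\le\rho\le\rho_{\max}$, $\lvert\dot\rho\rvert\le\rho'_{\max}$, and $g$ is constant | Lemmas 3–5 |

The effective score error at step $k$ is
$$\tilde\varepsilon_{\rm score}^2=2\varepsilon_{\rm score}(T-kh)^2+2(L+L_s)^2\,\mathbb E(\|Y_{kh}\|-R)_+^2 .$$

**Definition 1** (Initialization regularity; NL). *The start $x$ is initialization-regular if*
$$\eta_T\|x\|K_q\le1. \tag{3}$$

## 4 Plausibility via Centering

### 4.1 Statement

Put
$$v=x-\mathfrak m_T\mu_q,\qquad a=\eta_T\|v\|K_q,\qquad b=\eta_T\mathfrak s_TK_q,\qquad\lambda=1+\sqrt2\,b^2 .$$

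**Theorem 1** (Plausibility). *Let Assumptions 1–5, 7 and 8 hold, and let $x$ satisfy (3). Then*
$$\boxed{W_1(q,\mathcal H^x)\le W_{\rm init}+W_{\rm stop}+W_{\rm gen}}$$
*where, with $C_R'=C_R''=\lambda e^{8\lambda^2}$,*
$$W_{\rm init}\le\eta_T\sqrt{C_P\,v^{\mathsf T}\Sigma_qv}+\eta_T^{3/2}\sqrt{C_R'C_P}\,\|v\|^{3/2}K_q^{3/2}+\eta_T\mathfrak s_T\sqrt{C_R''C_P}\,K_q, \tag{4}$$
$$W_{\rm stop}\le\sqrt{\big((1-\mathfrak a)\sqrt{M_0}+\mathfrak b\|x\|\big)^2+\mathfrak g^2d}, \tag{5}$$
$$W_{\rm gen}^2\le\tfrac54\,g^4D_\mu\int_0^{T_{\rm stop}}E(s)\,ds. \tag{6}$$
*Here $M_0:=\mathbb E_{q^x}\|y\|^2\le11K_q^2$, and*
$$
\begin{aligned}
E(s)={}&4\tilde\varepsilon_{\rm score}^2+4\big((\rho_k/g^2)^2+L^2\big)\big(g^2dh+C_{\rm drift}h^2\big)\\
&+8L_t^2(1+M_1^Y)h^2+4(\rho'_{\max}/g^2)^2M_1^Yh^2 .
\end{aligned}\tag{7}
$$
*The moments $M_1^Y:=\sup_t\mathbb E\|Y_t\|^2$ and $C_{\rm drift}:=\mathbb E\|\hat f_s\|^2$ obey the explicit bounds of Lemma 5. All three costs are finite.*

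NL state (4) with larger constants. They state (6) with $4$ in place of $5/4$, and with closed-form envelopes for the two moments. Section D checks that their statement follows, constant by constant.

### 4.2 Proof sketch

Section B contains the complete proof. The three costs are the $W_1$ lengths of the links in
$$q\ \xrightarrow{\ W_{\rm init}\ }\ q^x\ \xrightarrow{\ W_{\rm stop}\ }\ q^x_{t_{\min}}\ \xrightarrow{\ W_{\rm gen}\ }\ \mathcal H^x .$$

**Step 1. Conditioning (Lemmas 1 and 2).** For the centered log-likelihood $F$, dropping the normalizer gives
$$W_1(q,q^x)\le\sqrt{C_P}\,\|e^F-1\|_{L^2(q)},\qquad \frac{M_0}{2K_q^2}\le\ln2+\mathbb E_{q^x}F .$$
In the first bound, $e^F-1$ differs from the linear part of $F$ by at most $a^2+b^2$ times a square-integrable function. The second becomes a quadratic inequality for $\sqrt{M_0}$.

**Step 2. Early stopping (Lemma 3).** The state $\bar X_{t_{\min}}$ is a linear combination of $\bar X_0$ and $\bar X_T$ plus independent Gaussian noise. This representation supplies the coupling.

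**Step 3. Generation (Lemmas 4 and 5).** With shared noise, $X-Y$ has Lipschitz paths. Gronwall's inequality applies to $\|X-Y\|$ before any expectation is taken.

## 5 Diversity

NL's second theorem compares two starts $x,x'$. Suppose the output laws have finite second moments and their means differ by $\delta\bar e$, where $\delta>0$ and $\|\bar e\|=1$. Let $\sigma_V^2,\sigma_U^2$ be their variances in the direction $\bar e$.

**Theorem 2** (Diversity). *In this setting,*
$$\boxed{\mathrm{TV}(\mathcal H^x,\mathcal H^{x'})\ \ge\ \frac{\delta^2}{\delta^2+(\sigma_V+\sigma_U)^2}\ \ge\ 1-\frac{\sigma_V^2}{\sigma_V^2+\delta^2/4}-\frac{\sigma_U^2}{\sigma_U^2+\delta^2/4}}$$

The right-hand expression is NL's bound. The middle one is Nishiyama's, and it is positive whenever the means differ. Section C proves both.

## 6 Discussion

**The leading term.** For the Ornstein–Uhlenbeck process and fixed $x$, the last term of (4) has order $e^{-T}$, as does the first. Lemma 1 lowers the remainder to $O(e^{-2T})$. The leading coefficient is optimal. Indeed, for $q=\mathcal N(0,I)$ the first term is $\eta_T\|x\|$, while comparing means gives $W_1(q,q^x)\ge\eta_T\|x\|/(1+\eta_T\mathfrak m_T)$.

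**The Poincaré assumption.** It serves only to bound $\mathrm{Var}_q\varphi$ for 1-Lipschitz $\varphi$. Such functions always satisfy $\mathrm{Var}_q\varphi\le\mathbb E_q(\varphi(y)-\varphi(\mu_q))^2\le\operatorname{tr}\Sigma_q$. Theorem 1 therefore also holds without Assumption 7, with $\operatorname{tr}\Sigma_q$ in place of $C_P$.

**Limitations.** The pathwise argument needs constant $g$, which NL also assume. As in their theorem, $D_\mu$ and the moment envelopes can grow exponentially with $T$.

## A Assumption Details

**Score error outside the ball.** Compare $z$ with its projection onto the ball of radius $R$. Assumptions 1, 4 and 5 give
$$\|s_\theta(z,\tau)-\nabla\ln q_\tau(z)\|\le\varepsilon_{\rm score}(\tau)+(L+L_s)(\|z\|-R)_+ .$$
Hence $e_k:=\nabla\ln q_{T-kh}(Y_{kh})-s_\theta(Y_{kh},T-kh)$ satisfies $\mathbb E\|e_k\|^2\le\tilde\varepsilon_{\rm score}^2$.

**Time reversal from a fixed point.** By Assumptions 1, 2 and 8, the drift $f_t$ is continuous in time and uniformly Lipschitz in space. So (1) has a unique strong solution. Anderson's identity is needed at every start $x$, and we include the standard verification.

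For $\psi\in C_c^\infty$, let $u_\tau(z)$ be the continuous version of $\mathbb E[\psi(\bar X_{t_{\min}})\mid\bar X_\tau=z]$. The functions $u_\tau q_\tau$ and $q_\tau>0$ are the images of $\psi q_{t_{\min}}$ and $q_{t_{\min}}$ under the Gaussian forward kernel. Thus $u$ is bounded, is $C^{1,2}$ for $\tau>t_{\min}$, and extends continuously to $u_{t_{\min}}=\psi$. Both images solve $\partial_\tau n=\rho\,\nabla\!\cdot(zn)+\frac{g^2}2\Delta n$, so the product rule gives
$$\partial_\tau u=\langle\rho z+g^2\nabla\ln q_\tau,\nabla u\rangle+\tfrac{g^2}2\Delta u .$$
By Itô's formula, $u_{T-t}(X_t)$ is a bounded martingale. Therefore
$$\mathbb E\,\psi(X_{T_{\rm stop}})=u_T(x)\quad\text{for every }x. \tag{8}$$

## B Full Proof of Theorem 1

Write $K=K_q$ and $\eta=\eta_T$, and let $\|\cdot\|_2$ be the norm of $L^2(q)$. Assumption 3 and $1+z\le e^z$ give $\mathbb E_q\|y\|^2\le2K^2$. Hence $\|\mu_q\|\le\sqrt2K$ and $\mathbb E_q\|y-\mu_q\|^2\le2K^2$. Since $b^2=\eta\,\mathfrak m_TK^2$, condition (3) yields
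$$\max(1,a,b^2)\le\lambda. \tag{9}$$

**Centering.** Define the following functions of $y$:
$$r=\|y-\mu_q\|/K,\qquad A=\eta\langle v,y-\mu_q\rangle,\qquad Q=\tfrac12b^2r^2 .$$
They satisfy $|A|\le ar$ and $\mathbb E_qQ\le b^2$. Subtract from the log-likelihood $-\|x-\mathfrak m_Ty\|^2/(2\mathfrak s_T^2)$ its mean under $q$, and call the result $F$. Expanding the square about $\mu_q$, or about $0$, gives
$$F=A-Q+\mathbb E_qQ=\eta\langle x,y-\mu_q\rangle-\tfrac12\eta\,\mathfrak m_T\big(\|y\|^2-\mathbb E_q\|y\|^2\big). \tag{10}$$
Bayes' formula and Jensen's inequality now give
$$dq^x=Z^{-1}e^F\,dq,\qquad Z=\mathbb E_qe^F\ge e^{\mathbb E_qF}=1. \tag{11}$$
As $F$ is bounded above, $q^x$ has all moments.

### B.1 Lemmas

**Lemma 1** (Conditioning cost).
$$W_1(q,q^x)\le\sqrt{C_P}\,\Big(\eta\sqrt{v^{\mathsf T}\Sigma_qv}+e^{4\lambda^2}(a^2+b^2)\Big).$$

*Proof.* By Kantorovich duality and mollification, $W_1(q,q^x)$ is the supremum of $\mathbb E_{q^x}\varphi$ over smooth 1-Lipschitz $\varphi$ with $\mathbb E_q\varphi=0$. For such $\varphi$, (11), Cauchy–Schwarz and Assumption 7 give
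$$\mathbb E_{q^x}\varphi=Z^{-1}\mathbb E_q[\varphi\,(e^F-1)]\le\sqrt{C_P}\,\big(\|A\|_2+\|e^F-1-A\|_2\big).$$
The first norm equals $\eta\sqrt{v^{\mathsf T}\Sigma_qv}$.

For the second, $1+A-Q\le e^F\le e^{A+b^2}$ shows that
$$-Q\ \le\ e^F-1-A\ \le\ (e^A-1-A)+(e^{b^2}-1)e^A .$$
By (9),
$$Q\le b^2e^{r},\qquad e^A-1-A\le\sum_{n\ge2}\frac{(ar)^n}{n!}\le a^2e^{\lambda r},\qquad (e^{b^2}-1)e^A\le b^2e^{\lambda+\lambda r}.$$
Therefore
$$|e^F-1-A|\le(a^2+b^2)\,e^{\lambda(1+r)} .$$
Finally, $r\le\sqrt2+\|y\|/K$ and $\lambda\ge1$ give $\lambda(1+r)\le(2+\sqrt2)\lambda^2+\|y\|^2/(4K^2)$. By Assumption 3,
$$\|e^{\lambda(1+r)}\|_2\le\sqrt2\,e^{(2+\sqrt2)\lambda^2}\le e^{4\lambda^2}.\qquad\square$$

**Lemma 2** (Posterior moment). $M_0\le11K^2$.

*Proof.* Put $z=\sqrt{M_0}/K$. We may assume $M_0>2K^2$. The last term of (10) then contributes negatively to $\mathbb E_{q^x}F$, so (3) gives $\mathbb E_{q^x}F\le z+\sqrt2$. By Jensen's inequality, (11) and Assumption 3,
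$$\frac{z^2}2-\mathbb E_{q^x}F\le\ln\mathbb E_{q^x}e^{\|y\|^2/(2K^2)-F}=\ln\Big(Z^{-1}\mathbb E_qe^{\|y\|^2/(2K^2)}\Big)\le\ln2 .$$
Thus $(z-1)^2\le1+2\sqrt2+2\ln2<2.3^2$, and $z^2<11$. $\square$

**Lemma 3** (Early-stopping cost). *The distance $W_1(q^x,q^x_{t_{\min}})$ is at most the right side of (5).*

*Proof.* Let $V_t=\bar X_t-\mathfrak m_t\bar X_0$, a centered Gaussian process independent of $\bar X_0$. The bridge coefficients satisfy
$$\mathrm{Cov}(V_{t_{\min}},V_T)=\mathfrak b\,\mathfrak s_T^2I,\qquad \mathfrak a=\mathfrak m_{t_{\min}}-\mathfrak b\,\mathfrak m_T,\qquad\mathfrak g^2=\mathfrak s_{t_{\min}}^2-\mathfrak b^2\mathfrak s_T^2 .$$
So $\zeta=V_{t_{\min}}-\mathfrak bV_T$ has law $\mathcal N(0,\mathfrak g^2I)$, is independent of $(\bar X_0,\bar X_T)$, and satisfies $\bar X_{t_{\min}}=\mathfrak a\bar X_0+\mathfrak b\bar X_T+\zeta$.

Take $\xi\sim q^x$ independent of $\zeta$. In the notation of (8), $u_T(x)=\mathbb E\psi(\mathfrak a\xi+\mathfrak bx+\zeta)$ for almost every $x$, and hence for all $x$ by continuity. Thus $\mathfrak a\xi+\mathfrak bx+\zeta$ has law $q^x_{t_{\min}}$. Coupling it with $\xi$ gives
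$$W_1(q^x,q^x_{t_{\min}})^2\le\mathbb E\|(1-\mathfrak a)\xi-\mathfrak bx\|^2+\mathfrak g^2d .$$
Apply Minkowski's inequality, noting that $\mathfrak a\le1$ and $\mathfrak b\ge0$. $\square$

**Lemma 4** (Generation error). *The quantity $W_1(q^x_{t_{\min}},\mathcal H^x)^2$ is at most the right side of (6).*

*Proof.* Drive both equations in (1) by the same Brownian motion, and put $\mathcal R_t=f_t(Y_t)-\hat f_t$. Each path of $X-Y$ starts at zero and is Lipschitz, with derivative $f_t(X_t)-f_t(Y_t)+\mathcal R_t$. For almost every $t$,
$$\tfrac d{dt}\|X_t-Y_t\|\le-\mu_{\rm eff}(t)\|X_t-Y_t\|+\|\mathcal R_t\| .$$
Where $X_t\ne Y_t$, this follows from (2). Where $X_t=Y_t$, the norm is at a minimum, so its derivative is zero whenever it exists. Gronwall's inequality and Cauchy–Schwarz give
$$\|X_{T_{\rm stop}}-Y_{T_{\rm stop}}\|^2\le\Big(\int_0^{T_{\rm stop}}e^{-\int_s^{T_{\rm stop}}\mu_{\rm eff}}\|\mathcal R_s\|\,ds\Big)^2\le D_\mu\int_0^{T_{\rm stop}}\|\mathcal R_s\|^2ds. \tag{12}$$

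With $e_k$ as in Section A, Assumptions 1, 2 and 8 give
$$\frac{\|\mathcal R_s\|}{g^2}\le\|e_k\|+\frac{\rho_k}{g^2}\|Y_s-Y_{kh}\|+L\|Y_s-Y_{kh}\|+L_th(1+\|Y_{kh}\|)+\frac{\rho'_{\max}h}{g^2}\|Y_s\| .$$
The increment $B_s-B_{kh}$ is independent of $\hat f_s$, so $\mathbb E\|Y_s-Y_{kh}\|^2\le g^2dh+C_{\rm drift}h^2$. By (7), the mean squares of the five terms sum to at most $E(s)/4$. Hence $\mathbb E\|\mathcal R_s\|^2\le\frac54g^4E(s)$. Take expectations in (12). $\square$

**Lemma 5** (Sampler moments). *Put $c=\max_{k<N}\|s_\theta(0,T-kh)\|$, $\alpha_0=1+2\rho_{\max}+4g^4L_s^2$ and $J(\gamma)=\int_0^Te^{\gamma t}dt$. Then*
$$M_1^Y\le e^{\alpha_0T}\|x\|^2+(4g^4c^2+g^2d)J(\alpha_0),\qquad C_{\rm drift}\le(2\rho_k^2+4g^4L_s^2)M_1^Y+4g^4c^2 .$$

*Proof.* Assumption 5 gives $\|\hat f_t\|\le(\rho_k+g^2L_s)\|Y_{kh}\|+g^2c$. Squaring yields the second claim. Induction over the steps shows that $\Gamma(t)=\sup_{s\le t}\mathbb E\|Y_s\|^2$ is finite. By Itô's formula,
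$$
\begin{aligned}
\tfrac d{dt}\mathbb E\|Y_t\|^2=2\mathbb E\langle Y_t,\hat f_t\rangle+g^2d
&\le2(\rho_{\max}+g^2L_s)\Gamma+2g^2c\sqrt\Gamma+g^2d\\
&\le\alpha_0\Gamma+4g^4c^2+g^2d .
\end{aligned}
$$
Thus $\Gamma(t)\le\|x\|^2+\int_0^t(\alpha_0\Gamma(s)+4g^4c^2+g^2d)\,ds$, and Gronwall's inequality gives the first claim. $\square$

### B.2 Proof of Theorem 1

Apply the triangle inequality along $q,\ q^x,\ q^x_{t_{\min}},\ \mathcal H^x$. By (9), $a^2+b^2\le\sqrt\lambda\,(a^{3/2}+b)$, so Lemma 1 gives (4). Lemmas 3 and 4 give (5) and (6), and Lemmas 2 and 5 give the moment bounds. Finally, $|\mu_{\rm eff}|\le\rho_{\max}+g^2L$ implies
$$D_\mu\le T_{\rm stop}\,e^{2(\rho_{\max}+g^2L)T_{\rm stop}},$$
so every cost is finite. $\square$

## C Full Proof of Theorem 2

Take a maximal coupling $(Y,Y')$ of the two output laws, so that $\mathbb P(Y\ne Y')=\mathrm{TV}$. The variable $G=\langle Y-Y',\bar e\rangle$ has mean $\delta$ and standard deviation at most $\sigma_V+\sigma_U$. By Cauchy–Schwarz,
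$$\delta^2=\big(\mathbb E[G\,\mathbf 1_{Y\ne Y'}]\big)^2\le\mathrm{TV}\cdot\big(\delta^2+(\sigma_V+\sigma_U)^2\big).$$
This is the first inequality. With $\sigma=\max(\sigma_V,\sigma_U)$, the resulting bound is at least $1-\sigma^2/(\sigma^2+\delta^2/4)$, which gives the second. $\square$

## D Recovering the Original Constants

**Conditioning constants.** NL's (33), made uniform in the start by their (f), has $C_w=1024\,e^{16\lambda^2-2}$. Their $C_R$ is at least $C_w$. Their (27) then defines the two constants as
$$2\sqrt{2C_R}+\lambda C_R\qquad\text{and}\qquad2\lambda\sqrt{2C_R}+b^2C_R .$$
Both exceed $\lambda e^{8\lambda^2}$, so (4) implies their conditioning bound. The stopping bound (5) is identical to theirs.

**Moment envelopes.** NL allow bounds $g_{\min}\le g\le g_{\max}$, which only enlarge their expressions, so we take both equal to $g$. Put
$$\bar\varepsilon=\sup_\tau\varepsilon_{\rm score}(\tau),\qquad K_0^2=4K_q^2/\mathfrak s_{t_{\min}}^4+2\bar\varepsilon^2,\qquad\alpha=\alpha_0+4\rho_{\max}.$$
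Their envelopes (45)–(46), taken uniformly over the steps, are
$$\widehat M=e^{\alpha T}\|x\|^2+(4g^4K_0^2+g^2d)J(\alpha),\qquad\widehat C=(2\rho_{\max}^2+4g^4L_s^2)\widehat M+4g^4K_0^2 .$$

Differentiating the Gaussian kernel gives $\nabla\ln q_\tau(0)=\eta_\tau\,\mathbb E[\bar X_0\mid\bar X_\tau=0]$. This conditioning reweights $q$ by a decreasing function of $\|y\|^2$. Such a weight has nonpositive covariance with $\|y\|^2$, so it cannot raise the second moment. Therefore
$$\|s_\theta(0,\tau)\|\le\sqrt2K_q\eta_\tau+\bar\varepsilon .$$
NL use $\mathfrak s_\tau\ge\mathfrak s_{t_{\min}}$, which holds for every schedule they list. In that case $c\le K_0$, and Lemma 5 gives $M_1^Y\le\widehat M$ and $C_{\rm drift}\le\widehat C$. This holds even with $\rho_k^2$ in place of $\rho_{\max}^2$ in $\widehat C$.

**Non-monotone noise levels.** Assumption 8 alone does not force $\mathfrak s_\tau\ge\mathfrak s_{t_{\min}}$, but NL's bound follows without it. The ratio $\mathfrak s_\tau/\mathfrak m_\tau$ is always nondecreasing. So $\eta_\tau\le e^{\rho_{\max}T}/\mathfrak s_{t_{\min}}^2$, and $c\le e^{\rho_{\max}T}K_0$. Moreover,
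$$e^{2\rho_{\max}T}J(\alpha_0)\le J(\alpha),\qquad e^{2\rho_{\max}T}=\big(1+\rho_{\max}J(\rho_{\max})\big)^2\le2+2\rho_{\max}^2J(\alpha).$$
The first inequality is Jensen's, for the density proportional to $e^{\alpha_0t}$ on $[0,T]$, whose mean is at least $T/2$. The second uses Cauchy–Schwarz in the form $J(\rho_{\max})^2\le J(-1)J(1+2\rho_{\max})\le J(\alpha)$.

Lemma 5 now gives $M_1^Y\le\widehat M$ and $C_{\rm drift}\le2\widehat C$. Our $E(s)$ is thus at most twice NL's. Since $2\cdot\frac54\le4$, (6) implies their generation bound in every case.
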